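# Cone convexity and semidefinite representations associated with circular and symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K$ be a circular cone of dimension at least three or an irreducible symmetric cone of rank at least two, and let $f$ be a continuous function on an interval. We prove that the constraint $f^K(x)\preceq_K y$ has an exact semidefinite representation if and only if $f$ is $K$-convex and semialgebraic. Operator convexity is not required. Unless $f$ is affine, second-order cones never suffice. For nondegenerate algebraic functions on compact intervals, the least block size is $3$ for circular cones with $\theta\ge45^\circ$, and $r+1$ for real symmetric $r\times r$ matrices. The existence theorem comes from a classification: the Hermitian linear pencils that are positive semidefinite on a given proper cone form a semidefinite representable set in every matrix size if and only if the cone is semialgebraic and its extreme rays form a family of dimension at most one.

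**MSC:** 90C22; 26B25; 14P10; 15A39; 17C20

**Keywords:** circular cone; symmetric cone; cone convexity; semidefinite representation; real algebraic curve

## 1 Introduction

Optimization over symmetric cones rests on Euclidean Jordan algebras [1]. For nonsymmetric cones, the program described in [2] works instead with spectral decompositions, the functions they induce, projections, and cone convexity. Its model case is the circular cone

$$\mathcal L_\theta=\{x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid x_1\ge\|x_2\|\cot\theta\},\qquad \theta\in(0,90^\circ).$$

Write $x_2=\|x_2\|\bar x_2$ with $\|\bar x_2\|=1$, and put $e=(1,0)$. Then $x=\lambda_1(x)u_x^{(1)}+\lambda_2(x)u_x^{(2)}$, where

$$\begin{aligned}&\lambda_1(x)=x_1-\|x_2\|\cot\theta, &&\lambda_2(x)=x_1+\|x_2\|\tan\theta,\\ &u_x^{(1)}=e-u_x^{(2)}, &&u_x^{(2)}=(\cos^2\theta,\ \sin\theta\cos\theta\,\bar x_2).\end{aligned}$$

A real function $f$ induces the map

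$$f^{\mathcal L_\theta}(x)=f(\lambda_1(x))u_x^{(1)}+f(\lambda_2(x))u_x^{(2)}.\tag{1}$$

Likewise, if $K$ is the cone of squares of a Euclidean Jordan algebra with unit $e$, and $x=\sum\lambda_ic_i$ in a Jordan frame, then $f^K(x)=\sum f(\lambda_i)c_i$. The two constructions agree for the second-order cone $\mathcal L_{45^\circ}$, where we write $f^{\rm soc}$.

Throughout, $J$ is an interval with nonempty interior and $f:J\to\mathbb R$ is continuous. The cone $K\subset V$ is either an irreducible symmetric cone of rank $r\ge2$, or a circular cone with $n\ge3$, for which we put $r=2$. Let $S$ be the convex set of all $x$ whose spectral values lie in $J$. The function $f$ is *$K$-convex* when

$$\operatorname{epi}_Kf:=\{(x,y)\in S\times V\mid f^K(x)\preceq_Ky\}\tag{2}$$

is convex. For positive semidefinite matrices this is Kraus's matrix convexity of order $r$ [3]. The second-order cone was treated in [4, 5]. Zhou, Chen and Hung [6] gave necessary conditions and sufficient conditions for circular cones, with barrier and interior point methods in view.

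Convexity of (2) does not tell us whether this constraint can be passed to a conic solver, and that is the question answered here. A set is *semidefinite representable* if it is a projection of the solution set of finitely many linear equations and real linear matrix inequalities (LMIs). The LMIs are the *blocks* of the representation. Such a set is convex and semialgebraic. The converse, conjectured by Helton and Nie, was disproved by Scheiderer [7]. He proved it, however, for closed convex hulls of semialgebraic curves [8], and showed that $2\times2$ blocks suffice for closed convex semialgebraic sets in the plane [9].

These results settle scalar epigraphs, but do not carry over to (2) by substituting matrices for numbers. Matrix epigraphs have been represented for rational powers and weighted geometric means [10–12], by constructions that use operator convexity or concavity. Polynomial and rational matrix inequalities were treated in [13] under sum-of-squares or strict concavity hypotheses. We prove the following.

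(i) The set (2) is semidefinite representable if and only if $f$ is $K$-convex and semialgebraic. For fixed $f$, the size is linear in $n$ for circular cones and linear in $r$ for $r\times r$ matrices (Theorem 3.2).

(ii) Let $C\subset\mathbb R^d$ be a proper cone. Consider the condition on Hermitian matrices $A_i$ that $\sum u_iA_i\succeq0$ for all $u\in C$. If $C$ is semialgebraic and its extreme rays form a family of dimension at most one, a single semidefinite formula expresses this condition in all matrix sizes. For every other $C$, it has no semidefinite representation even for $4\times4$ matrices (Theorem 3.1).

(iii) If $f$ is not affine, every representation of (2) has a block of size at least $r+1$. The bound is attained by nondegenerate algebraic functions on compact intervals, for real symmetric matrices and for circular cones with $\theta\ge45^\circ$ (Theorems 4.1 and 4.2).

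Statement (ii) is the tool behind (i). It also identifies the compact convex uncertainty sets for which robust LMIs of every size have exact semidefinite counterparts. Its scalar existence part is the dual form of Scheiderer's theorem [8], which we obtain by a different argument. For rationally parametrized curves, existence is classical and is related to the Kalman–Yakubovich–Popov lemma [14–16]. Without auxiliary variables, a formula valid in all sizes exists only for polyhedral $C$ [17]. The negative parts of (ii) and (iii) are proved by reduction to theorems of Fawzi [18, 19] and Averkov [20].

We write $\mathbb S^N$ and $\mathbb H^N$ for the real symmetric and complex Hermitian matrices, $\mathbb S^N_+$ for the positive semidefinite cone, and $C^*$ for the dual of a cone $C$. A proper cone is closed, convex, pointed and has interior points. Divided differences are denoted by $f[a_0,\dots,a_k]$. Jordan algebras carry the trace inner product, and $U_z$ is the quadratic representation, so $U_zw=zwz$ for matrices.

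## 2 Cone convexity

In this section we describe (2) by linear inequalities that involve $f$ only as a function of one real variable. Put

$$R_f(t;a,b):=f(t)-f(a)-f[a,b](t-a)=(t-a)(t-b)f[a,b,t],$$

and consider the following condition, understood in the sense of distributions:

$$(fq^2)^{(2r)}\ge0\ \text{ on }\operatorname{int}J\quad\text{for every real polynomial }q\text{ with }\deg q<r.\tag{3}$$

For matrices, the first lemma is due to Kraus [3] and Heinävaara [21, 22]. We include the argument because circular cones must be covered as well.

**Lemma 2.1**

(a) *If $f$ is $K$-convex, then (3) holds. If, in addition, $K=\mathcal L_\theta$ and $f$ is not affine, then $\theta\ge45^\circ$.*

(b) *If (3) holds, then $f$ is convex, $f$ is $C^2$ on $\operatorname{int}J$, and*
$$\bigl(R_f(t;a_i,a_j)\bigr)_{i,j=1}^r\succeq0\quad\text{for all }t\in J,\ a_1,\dots,a_r\in\operatorname{int}J.$$

*Proof* For distinct $a_i$ and $\deg q<r$, let $\omega(z)=\prod(z-a_i)$ and write $q(z)/\omega(z)=\sum\xi_i/(z-a_i)$. For a $C^2$ function $f$,

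$$\sum_{i,j}\xi_i\xi_jf[a_i,a_j,t]=(fq^2)[a_1,a_1,\dots,a_r,a_r,t].\tag{4}$$

Indeed, for polynomial $f$ both sides equal $\frac1{2\pi i}\oint\frac{f(z)q(z)^2}{\omega(z)^2(z-t)}\,dz$. The general case follows by Hermite interpolation.

(a) Replacing $f$ by $f(\cdot-s)$ replaces $f^K(x)$ by $f^K(x-se)$. Hence mollification preserves $K$-convexity on smaller intervals, and we may assume that $f$ is smooth. We claim that

$$\bigl(f[a_i,a_j,a_r]\bigr)_{i,j=1}^r\succeq0\quad\text{for }a_1<\dots<a_r.\tag{5}$$

*Case 1.* Let $K$ be symmetric. By the classification in [1, Chapter V], $V$ contains $\mathbb S^r$ as a Jordan subalgebra with the same unit. Take $A=\operatorname{diag}(a_i)$ and $w=(1,\dots,1,\varepsilon)^T$. Let $H_{ir}=H_{ri}=\xi_i$ for $i<r$, let $H_{rr}=\xi_r/\varepsilon$, and let the other entries of $H$ vanish. Then

$$0\le\frac12\frac{d^2}{ds^2}\,w^Tf(A+sH)w\Big|_{s=0}=\sum_{i,j,k}f[a_i,a_j,a_k]w_iH_{ik}H_{kj}w_j=\sum_{i,j}\xi_i\xi_jf[a_i,a_j,a_r]+O(\varepsilon^2).$$

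This proves (5).

*Case 2.* Let $K=\mathcal L_\theta$. By [6, Theorem 2.1], $f$ is convex, $\tan\theta\ge1$ unless $f$ is affine, and
$$f[a,a,b]\,f[b,b,b]\ge f[a,b,b]^2\quad\text{for }a<b.$$
This is inequality (6) of that paper, written with divided differences. The assumption $n\ge3$ and the exception for affine functions are implicit in its proof. Thus (5) holds again.

In both cases, fix $q$, put $t=a_r$ in (4), and let all nodes tend to one point. This gives (3).

(b) Taking $q=1$ shows that $f^{(2r-2)}$ is a convex function, so $f$ is $C^2$ on $\operatorname{int}J$. Mollifying $fq^2$ and applying the mean value theorem for divided differences shows that (4) is nonnegative for every $t\in\operatorname{int}J$. Congruence by $\operatorname{diag}(t-a_i)$ gives the matrix inequality. Repeated nodes and endpoints $t$ follow by continuity. The diagonal entries show that $f$ lies above its tangents, so it is convex. □

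For a symmetric cone $K$, define

$$\mathcal P_K(f):=\{(v_0,v_1,v_2)\in V^3\mid v_2\in K,\ \ v_0+tv_1+f(t)v_2\in K\ \text{ for all }t\in J\}.$$

**Theorem 2.1** *For an irreducible symmetric cone $K$ of rank $r\ge2$, the following are equivalent.*

(a) *$f$ is $K$-convex.*

(b) *Condition (3) holds.*

(c) $\operatorname{epi}_Kf=\{(x,y)\in S\times V\mid(e,x,y)\in\mathcal P_K(f)^*\}$.

*Proof* Lemma 2.1 gives (a)⇒(b), and (c)⇒(a) is clear. Assume (b). If $x=\sum\lambda_kd_k$ is a spectral decomposition and $M(t)=v_0+tv_1+f(t)v_2$, then

$$\langle v_0,e\rangle+\langle v_1,x\rangle+\langle v_2,y\rangle=\langle v_2,y-f^K(x)\rangle+\sum_k\langle d_k,M(\lambda_k)\rangle.\tag{6}$$

Since $K$ is self-dual, this proves the inclusion $\subseteq$ in (c).

For the converse, take $a=\sum a_ic_i$ with all $a_i\in\operatorname{int}J$, and take $v\in K$. Let $v=\sum_{i\le j}v_{ij}$ be its Peirce decomposition for the frame $(c_i)$. For $B\in\mathbb S^r$ put $B\bullet v=\sum_{i\le j}B_{ij}v_{ij}$. Since $(\xi\xi^T)\bullet v=U_zv$ with $z=\sum\xi_ic_i$, we have $B\bullet v\in K$ whenever $B\succeq0$. Lemma 2.1(b) therefore gives

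$$M(t):=\bigl(R_f(t;a_i,a_j)\bigr)_{i,j}\bullet v\in K\quad\text{for all }t\in J.\tag{7}$$

Each matrix entry is $f(t)$ minus an affine function of $t$. Hence $M(t)=v_0+tv_1+f(t)v$ with $(v_0,v_1,v)\in\mathcal P_K(f)$. Denote the corresponding affine function (6) by $\ell_{a,v}(x,y)$. Because $R_f(a_k;a_k,a_k)=0$,

$$\ell_{a,v}(a,y)=\langle v,y-f^K(a)\rangle.$$

Suppose that $x\in S$ and that $\ell_{a,v}(x,y)\ge0$ for all such $a$ and $v$. If the spectral values of $x$ lie in $\operatorname{int}J$, choosing $a=x$ gives $y\succeq_Kf^K(x)$. Otherwise, apply this to $(1-\varepsilon)(x,y)+\varepsilon(t_0e,f(t_0)e)$ with $t_0\in\operatorname{int}J$, and let $\varepsilon\to0$. □

Circular cones can be reduced to the second-order cone. Put $\rho=2\cos^2\theta$ and $G(x_1,x_2)=(x_1,x_2\cot\theta)$, so that $G\mathcal L_\theta=\mathcal L_{45^\circ}$.

**Theorem 2.2** *Let $\theta\ge45^\circ$ and let $f$ be convex. Then $(x,y)\in\operatorname{epi}_{\mathcal L_\theta}f$ if and only if there are $s\in J$, $s'\ge f(s)$ and $(z,w)\in\operatorname{epi}_{\mathcal L_{45^\circ}}f$ such that*

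$$z-se\in\mathcal L_{45^\circ},\qquad Gx=(1-\rho)se+\rho z,\qquad Gy=(1-\rho)s'e+\rho w.\tag{8}$$

*Proof* We have $0<\rho\le1$. With $c=\frac12(1,\bar x_2)$ and $\lambda_i=\lambda_i(x)$, formula (1) gives

$$Gx=\lambda_1e+\rho(\lambda_2-\lambda_1)c,\qquad Gf^{\mathcal L_\theta}(x)=f(\lambda_1)e+\rho\bigl(f(\lambda_2)-f(\lambda_1)\bigr)c.$$

If $(x,y)$ lies in the epigraph, then (8) holds with $s=\lambda_1$, $s'=f(s)$, $z=\lambda_1(e-c)+\lambda_2c$ and $w=f^{\rm soc}(z)+\rho^{-1}G(y-f^{\mathcal L_\theta}(x))$.

Conversely, assume (8) and write $z=\mu_1(e-c)+\mu_2c$, where $s\le\mu_1\le\mu_2$. Then
$$\lambda_1=(1-\rho)s+\rho\mu_1\le\mu_1,\qquad\lambda_2-\lambda_1=\mu_2-\mu_1.$$
Both $\lambda_i$ lie in $[s,\mu_2]\subset J$. In the order of $\mathcal L_{45^\circ}$,

$$Gy\succeq\bigl[(1-\rho)f(s)+\rho f(\mu_1)\bigr]e+\rho\bigl[f(\mu_2)-f(\mu_1)\bigr]c.$$

By convexity, the first bracket is at least $f(\lambda_1)$ and the second is at least $f(\lambda_2)-f(\lambda_1)$. Thus $Gy\succeq Gf^{\mathcal L_\theta}(x)$. □

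## 3 Semidefinite representations

Theorem 2.1 leads us to matrix inequalities that must hold along a curve. For $C\subset\mathbb R^d$, put

$$\mathcal P_N(C):=\Bigl\{(A_1,\dots,A_d)\in(\mathbb H^N)^d\Bigm|\sum_iu_iA_i\succeq0\ \text{ for all }u\in C\Bigr\}.$$

A curve of positive genus has no rational parametrization. The next lemma shows that it nevertheless has a polynomial parametrization by matrices, up to congruence. The proof uses Hermite's trace form, which is also basic in the study of real fibered morphisms [23]. Here we need real fibers only over a short interval, and the Riemann–Roch theorem lets us place whole fibers inside any given arc.

**Lemma 3.1** *Let $\Gamma\subset\mathbb R^d$ be a nonempty compact semialgebraic set of dimension at most one. There are maps $\gamma_1,\dots,\gamma_m:[0,1]\to\Gamma$ whose images cover $\Gamma$, and invertible real $m\times m$ matrices $W(s)$, such that*

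$$T_i(s):=W(s)^T\operatorname{diag}\bigl(\gamma_1(s)_i,\dots,\gamma_m(s)_i\bigr)W(s),\qquad i=1,\dots,d,\tag{9}$$

*are polynomial in $s\in[0,1]$.*

*Proof* The assertion is trivial for a point and passes to finite unions by taking direct sums. Normalize the projective closures of the components of the Zariski closure of $\Gamma$. This expresses $\Gamma$ as a finite union of points and sets $u(\alpha)$. Here $\alpha$ is a compact arc in the real locus of a smooth, geometrically irreducible, projective real curve $X$, and $u=(u_1,\dots,u_d)$ consists of real rational functions with no poles on $\alpha$. It suffices to treat $u(\alpha)$.

Let $g$ be the genus of $X$, let $k=2g+1$, and fix $p_1\in\alpha$. Choose further distinct points $p_2,\dots,p_k$ in the interior of $\alpha$, and put $E=p_1+\dots+p_k$. By Riemann–Roch over $\mathbb R$, each $L(E-p_j)$ is a hyperplane in $L(E)$. Take $h\in L(E)$ outside these hyperplanes. Then $\varphi=1/h$ has degree $k$, and its zeros are the simple zeros $p_1,\dots,p_k$.

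For small real $s$, the entire complex fiber $\varphi^{-1}(s)$ therefore consists of points $p_j(s)$ near $p_j$, one for each $j$. They are real, because the fiber is invariant under conjugation. Let $I=[-\delta,\delta]$ if $p_1$ is interior to $\alpha$. If $p_1$ is an endpoint, let $I=[0,\delta]$, changing the sign of $\varphi$ if necessary. For small $\delta$, all the sets $p_j(I)$ lie in $\alpha$, and $p_1(I)$ is a neighborhood of $p_1$ in $\alpha$.

Choose $b\in\mathbb R(X)$ with distinct finite values at the $p_j$. After shrinking $\delta$, the Vandermonde matrix $W(s)=\bigl(b(p_j(s))^{l-1}\bigr)_{j,l=1}^k$ is defined and invertible on $I$. With $\gamma_j=u\circ p_j$, the $(l,l')$ entry of (9) is

$$\sum_{j=1}^k\bigl(u_ib^{l+l'-2}\bigr)(p_j(s)).$$

This is the trace of $u_ib^{l+l'-2}$ from $\mathbb R(X)$ to $\mathbb R(\varphi)$. It is thus a rational function of $s$, and it has no pole on $I$. Multiplying $W$ by a common denominator without zeros on $I$ makes all entries polynomial.

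Finitely many neighborhoods $p_1(I)$ cover $\alpha$. Rescale each $I$ to $[0,1]$ and take the direct sum. □

**Lemma 3.2** [14, 15] *A Hermitian matrix polynomial $\sum_{k=0}^{2D}Q_k\tau^k$ is positive semidefinite for all $\tau\in\mathbb R$ if and only if $Q_k=\sum_{j+l=k}Z_{jl}$ for some block matrix $(Z_{jl})_{j,l=0}^D\succeq0$. If the $Q_k$ are real, then $Z$ can be chosen real.*

For the negative results we use factorizations. A *kernel* is a function $\Sigma:\mathcal X\times\mathcal Y\to\mathbb R_+$. It has *type $(m,k)$* if

$$\Sigma(x,y)=\sum_{j=1}^m\operatorname{tr}\bigl(\alpha_j(x)\beta_j(y)\bigr)\quad\text{with }\alpha_j(x),\beta_j(y)\in\mathbb S^k_+.$$

Adjoining nonnegative combinations of rows, or of columns, preserves the type. Parts (a) and (b) below are the factorization theorem of Gouveia, Parrilo and Thomas [24]. Part (c) uses the rescaling idea of [25].

**Lemma 3.3**

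(a) *If $E$ has a representation with $m$ blocks of size at most $k$, then the kernel $\ell(z)$, where $z\in E$ and $\ell$ is affine and nonnegative on $E$, has type $(m+1,k)$.*

(b) *Let $E=\{z\in Z\mid\ell(z)\ge0\text{ for all }\ell\in\mathcal Y\}$, where $\mathcal Y$ consists of affine functions and $Z$ is representable with blocks of size at most $k$. If the kernel $\ell(z)$ on $E\times\mathcal Y$ has type $(m,k)$, then $E$ is representable with blocks of size at most $k$.*

(c) *A bounded kernel has type $(m,k)$ if each of its finite submatrices is a limit of matrices of type $(m,k)$.*

*Proof* (a) Let the blocks be $\mathcal A_j(w)\succeq0$. Restricting to the affine hull of the feasible set and removing common kernels makes them strictly feasible. Semidefinite duality then expresses $\ell$ as $\beta_0+\sum\operatorname{tr}(\mathcal A_j(w)\beta_j)$ with $\beta_0\ge0$ and $\beta_j\succeq0$. Choose one feasible $w$ above each $z\in E$.

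(b) The set $E$ consists of those $z\in Z$ for which some $\alpha_j\succeq0$ satisfy $\ell(z)=\sum\operatorname{tr}(\alpha_j\beta_j(\ell))$ for all $\ell\in\mathcal Y$. Finitely many of these linear equations imply the rest.

(c) Consider a finite matrix of type $(m,k)$ with entries at most $M$. For each $j$, compress both factors to the sum of the ranges of the $\alpha_j(x)$. Let $\bar\alpha$ maximize the determinant on the convex hull of the $\alpha_j(x)$. After a congruence, and the inverse adjoint congruence on $\beta_j$, we may assume that $\bar\alpha$ is the identity. Optimality gives $\operatorname{tr}\alpha_j(x)\le k$, and $\operatorname{tr}\beta_j(y)=\operatorname{tr}(\bar\alpha\beta_j(y))\le M$.

Take $M$ larger than the supremum of the given kernel. Passing to limits, we find that all its finite submatrices have factorizations with factors in one fixed compact set. Tychonoff's theorem gives a factorization of the whole kernel. □

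**Theorem 3.1** *For a proper cone $C\subset\mathbb R^d$, the following are equivalent.*

(a) *$C$ is semialgebraic, and the unit vectors on its extreme rays form a set of dimension at most one.*

(b) *There are integers $m,D$ and matrices $T_{ik}\in\mathbb S^m$ such that, for every $N$, a tuple $(A_i)$ belongs to $\mathcal P_N(C)$ if and only if some $(Z_{jl})_{j,l=0}^D\succeq0$ satisfies*

$$\sum_{j+l=k}Z_{jl}=\sum_{i=1}^dT_{ik}\otimes A_i,\qquad k=0,\dots,2D.\tag{10}$$

(c) *$\mathcal P_4(C)$ is semidefinite representable.*

*Proof* (a)⇒(b). Apply Lemma 3.1 to the closure $\Gamma$ of the set of unit extreme vectors. By (9), $\sum T_i(s)\otimes A_i$ is congruent to the direct sum of the matrices $\sum_i\gamma_j(s)_iA_i$. It is therefore positive semidefinite on $[0,1]$ exactly when $(A_i)\in\mathcal P_N(C)$. Let $D$ bound the degrees of the $T_i$, and put

$$\widehat T_i(\tau):=(1+\tau^2)^D\,T_i\Bigl(\frac{\tau^2}{1+\tau^2}\Bigr)=\sum_{k=0}^{2D}T_{ik}\tau^k.\tag{11}$$

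The condition becomes $\sum\widehat T_i(\tau)\otimes A_i\succeq0$ on $\mathbb R$, and Lemma 3.2 gives (10).

(b)⇒(c). A Hermitian LMI is equivalent to a real LMI of twice the size.

(c)⇒(a). The cone $C^*$ is a linear section of $\mathcal P_4(C)$, so $C$ is semialgebraic. Let $B$ be a compact base of $C$, and let $Z$ be the closure of its set of extreme points. Suppose that $\nu=\dim Z\ge2$. We work in the affine hull of $B$, whose affine functions extend to linear functions on $\mathbb R^d$.

Call $p\in B$ a *farthest point* if it maximizes the distance on $B$ from some center. Such points are extreme. Every open half-space that meets $B$ contains one, as is seen by moving the center far away. Hence $B$ is the convex hull of their closure, and they are dense in $Z$. This is Straszewicz's argument.

We can thus choose a farthest point $p_0$ near which $Z$ is a smooth manifold of dimension $\nu$. Let $p(\tau)$ be a local parametrization with $p(0)=p_0$. Since $p_0$ is a farthest point, some affine function $\ell$ satisfies
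$$\ell(p_0)=0,\qquad\ell(u)\ge\|u-p_0\|^2\quad\text{on }B.$$
After a linear change of $\tau$, we have $\ell(p(\tau))=\|\tau\|^2+o(\|\tau\|^2)$. Choose a complex-valued affine function $\zeta$ with $\zeta(p(\tau))=\tau_1+i\tau_2+O(\|\tau\|^2)$.

For each $\eta>0$ there is an $M>0$ such that

$$\Pi(u):=\begin{bmatrix}1+M\ell(u)&\overline{\zeta(u)}\\ \zeta(u)&(1+\eta)\ell(u)\end{bmatrix}\succeq0\quad\text{on }Z.$$

Near $p_0$ this follows from the two expansions, for every $M\ge0$. On the rest of $Z$, $\ell$ is bounded away from zero, so a large $M$ works. By convexity, $\Pi\succeq0$ on $C$. Put $\Pi_\varepsilon=\operatorname{diag}(1,\varepsilon^{-1})\,\Pi\operatorname{diag}(1,\varepsilon^{-1})$. For $\tau=(\tau_1,\tau_2,0,\dots,0)$, letting first $\varepsilon\to0$ and then $\eta\to0$ gives

$$\Pi_\varepsilon(p(\varepsilon\tau))\longrightarrow zz^*,\qquad z=(1,\tau_1+i\tau_2)^T.\tag{12}$$

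Let $\mathrm{Sep}$ be the convex hull of the matrices $zz^*\otimes yy^*$ with unit vectors $z\in\mathbb C^2$ and $y\in\mathbb C^4$. Let $\Omega\in\mathbb H^8$ be nonnegative on $\mathrm{Sep}$. The equation
$$y^*A(u)y=\operatorname{tr}\bigl(\Omega\,(\Pi_\varepsilon(u)\otimes yy^*)\bigr)$$
defines a pencil $A\in\mathcal P_4(C)$. Moreover, $A\mapsto y^*A(p(\varepsilon\tau))y$ is a nonnegative linear function on $\mathcal P_4(C)$. By Lemma 3.3(a), the resulting kernel in $\Omega$ and $(\tau,y)$ has a type independent of $\varepsilon$ and $\eta$.

The lines spanned by the vectors in (12) are dense among the lines of $\mathbb C^2$. By Lemma 3.3(c), the kernel $\operatorname{tr}(\Omega(zz^*\otimes yy^*))$ with $\|\Omega\|=\|z\|=\|y\|=1$ has the same type. Taking convex combinations and applying Lemma 3.3(b), we obtain a semidefinite representation of $\mathrm{Sep}$. Fawzi [18] proved that the separable states on $\mathbb C^2\otimes\mathbb C^4$ have no such representation. This contradiction proves (a). □

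We now return to (2). Let $\sigma(K)$ be the size of a linear map $L:V\to\mathbb S^{\sigma(K)}$ with $K=\{v\mid L(v)\succeq0\}$ and $L(e)\succ0$. Arrow matrices give $\sigma(\mathcal L_\theta)=n$, and we may take $\sigma(\mathbb S^r_+)=r$. For any symmetric cone, the multiplication operator gives $\sigma(K)=\dim V$.

**Theorem 3.2** *Let $K$ be a circular cone with $n\ge3$ or an irreducible symmetric cone of rank at least two, and let $f:J\to\mathbb R$ be continuous. Then $\operatorname{epi}_Kf$ is semidefinite representable if and only if $f$ is $K$-convex and semialgebraic. In that case it has a representation of total block size at most $c(f)\,\sigma(K)$, where $c(f)$ does not depend on $K$.*

*Proof* A representable set is convex and semialgebraic. The section of (2) by $x,y\in\mathbb Re$ is the ordinary epigraph of $f$. This proves necessity.

For sufficiency, observe that $S$ is defined by at most two conditions of the form $x-\alpha e\in K$ and $\beta e-x\in K^*$, with interiors in place of the cones at excluded endpoints. Also, $z\in\operatorname{int}K$ means that $z-se\in K$ and $\left[\begin{smallmatrix}s&1\\1&s'\end{smallmatrix}\right]\succeq0$ for some $s,s'$. Thus $S$ has a representation of size at most $2\sigma(K)+4$. This settles affine $f$, for which $f^K$ is affine. Assume from now on that $f$ is not affine.

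*Case 1.* Let $K$ be symmetric. The closed conic hull $C_f$ of $\{(1,t,t')\mid t\in J,\ t'\ge f(t)\}$ is a proper semialgebraic cone in $\mathbb R^3$. It satisfies Theorem 3.1(a). Let $\widehat T_0,\widehat T_1,\widehat T_2$ be the corresponding polynomials (11), which depend only on $f$, and define

$$\Lambda(v_0,v_1,v_2)=\sum_{i=0}^2\widehat T_i(\tau)\otimes L(v_i).$$

Then $\mathcal P_K(f)=\Lambda^{-1}(\mathcal Q)$, where $\mathcal Q$ is the cone of real symmetric matrix polynomials of degree at most $2D$ that are positive semidefinite on $\mathbb R$. By Lemma 3.2, $\mathcal Q^*$ consists of the sequences $(Y_0,\dots,Y_{2D})$ of symmetric matrices whose block Hankel matrix is positive semidefinite.

For $b\in\operatorname{int}C_f^*$, formula (9) shows that $\sum b_iT_i(s)\succ0$ on $[0,1]$. Hence $\Lambda(b_0e,b_1e,b_2e)\in\operatorname{int}\mathcal Q$, and conic duality gives $\mathcal P_K(f)^*=\Lambda^*(\mathcal Q^*)$. By Theorem 2.1, $(x,y)\in\operatorname{epi}_Kf$ if and only if there are $Y_k$ with

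$$x\in S,\qquad(e,x,y)=\Lambda^*(Y_0,\dots,Y_{2D}),\qquad(Y_{j+l})_{j,l=0}^D\succeq0.\tag{13}$$

The last block has size $m(D+1)\sigma(K)$.

*Case 2.* Let $K=\mathcal L_\theta$. By Lemma 2.1, $\theta\ge45^\circ$ and (3) holds with $r=2$. By Theorem 2.1, $f$ is $\mathcal L_{45^\circ}$-convex. Case 1 represents $\operatorname{epi}_{\mathcal L_{45^\circ}}f$, and hence its section $\{(s,s')\mid s\in J,\ s'\ge f(s)\}$, with size linear in $n$. Theorem 2.2 completes the proof. □

We add three remarks on these results.

(i) The size $4$ in Theorem 3.1(c) cannot be lowered. A circular cone $C\subset\mathbb R^4$ is isomorphic to the positive cone of $\mathbb H^2$ and violates (a). Yet $\mathcal P_3(C)$ is representable, because positive maps from $2\times2$ to $3\times3$ matrices are decomposable [26].

(ii) For a nonaffine convex semialgebraic $f$, the system (13) can be written down for every symmetric cone, with the same coefficients $T_{ik}$. By Theorem 2.1, it is exact precisely for the cones on which $f$ is cone-convex.

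(iii) For smooth $f$, expanding $q$ at $t$ shows that (3) is equivalent to positive semidefiniteness of

$$H_r(t):=\Bigl(\frac{f^{(i+j)}(t)}{(i+j)!}\Bigr)_{i,j=1}^r.\tag{14}$$

For $t^2+t^4$ we have $\det H_2(t)=1-10t^2$, while $H_3(0)$ is indefinite. So, for small $\varepsilon>0$, the function $t^2+t^4+\varepsilon\sqrt{1+t^3}$ on $[-\frac14,\frac14]$ is $\mathcal L_\theta$-convex for all $\theta\ge45^\circ$, and Theorem 3.2 applies. This function is not operator convex, and its graph lies on a curve of genus one.

## 4 Block sizes associated with cone-convex functions

Every circular cone is representable with $2\times2$ blocks. One might therefore expect circular cone convex constraints to stay within second-order cone programming. For $n\ge3$ this happens only for affine functions.

**Theorem 4.1** *Let $K$ be as in Theorem 3.2, and let $f$ be $K$-convex and not affine. Then every semidefinite representation of $\operatorname{epi}_Kf$ has a block of size at least $r+1$. In particular, $\operatorname{epi}_Kf$ cannot be represented by finitely many second-order or circular cones.*

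*Proof* Suppose that $m$ blocks of size at most $k$ suffice. Passing to a linear section, we may assume that $K=\mathbb S^r_+$ or $K=\mathcal L_\theta\subset\mathbb R^3$. We first examine the map $Q=(t^2)^K$.

*Case 1.* Let $K=\mathbb S^r_+$. For $\xi,q\in\mathbb R^r$, let $X_\xi$ have first row and column $\xi$ and zeros elsewhere. Put $E_\varepsilon=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$, $x=E_\varepsilon X_\xi E_\varepsilon$ and $v=E_\varepsilon^{-1}qq^TE_\varepsilon^{-1}$. As $\varepsilon\to0$,
$$\langle v,Q(x)\rangle=\|E_\varepsilon X_\xi q\|^2\longrightarrow\langle q,\xi\rangle^2.$$

*Case 2.* Let $K=\mathcal L_\theta$. For $\xi_1>0$ and $q=(-p,1)$, put
$$x=(\xi_1\cot\theta,\ \xi_1,\ \varepsilon\xi_2),\qquad v=\varepsilon^{-2}\sin2\theta\,(\tan\theta,-\cos\varepsilon p,-\sin\varepsilon p)\in K^*.$$
Then $\lambda_1(x)=O(\varepsilon^2)$, $\lambda_2(x)\to\xi_1/(\sin\theta\cos\theta)$, and
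$$\langle v,u_x^{(2)}\rangle\to\sin^2\theta\cos^2\theta\,(\xi_2/\xi_1-p)^2.$$
Again $\langle v,Q(x)\rangle\to\langle q,\xi\rangle^2$.

In both cases, $x$ depends linearly on $\xi$ and not on $q$, the vector $v$ does not depend on $\xi$, and the convergence is locally uniform.

By Lemma 2.1, $f$ is $C^2$ on $\operatorname{int}J$ and $f''(t_0)>0$ for some $t_0$. Taylor's formula gives, locally uniformly as $\delta\downarrow0$,

$$\frac{2}{\delta^2f''(t_0)}\bigl[f^K(t_0e+\delta x)-f(t_0)e-\delta f'(t_0)x\bigr]\longrightarrow Q(x).$$

Take a subgradient of the convex function $\langle v,f^K(\cdot)\rangle$ at $t_0e+\delta x(\xi')$. It defines an affine function that is nonnegative on $\operatorname{epi}_Kf$. Evaluate this function at the point of the graph above $t_0e+\delta x(\xi)$, and multiply by $2/(\delta^2f''(t_0))$. By Lemma 3.3(a), these values form matrices of type $(m+1,k)$, with rows indexed by $\xi$ and columns by $(q,\xi')$.

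When convex functions converge locally uniformly to a differentiable function, their subgradients converge to its gradient. Letting $\delta\to0$ and then $\varepsilon\to0$, we find that the values tend to

$$\langle q,\xi-\xi'\rangle^2=\bigl\langle(1,\xi),\,(-\langle q,\xi'\rangle,q)\bigr\rangle^2.$$

Translating $\xi$ and $\xi'$ together removes the restriction $\xi_1,\xi_1'>0$ for each finite submatrix. Each of the two families of vectors on the right then spans a dense set of lines in $\mathbb R^{r+1}$. By Lemma 3.3(c), the kernel $\langle z,z'\rangle^2$ on the unit sphere has type $(m+1,k)$.

Taking nonnegative combinations and using Lemma 3.3(b), we represent $\mathbb S^{r+1}_+$ with blocks of size at most $k$. Every representation of $\mathbb S^{r+1}_+$ has a block of size at least $r+1$, by Fawzi [19] for $r=2$ and by Averkov [20] in general. Hence $k\ge r+1$. □

The bound is exact for nondegenerate functions. The proof extends to matrices Scheiderer's method of decomposing tangent remainders into squares of differences [9].

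**Theorem 4.2** *Let $K=\mathbb S^r_+$ with $r\ge2$, or let $K=\mathcal L_\theta$ with $n\ge3$, $\theta\ge45^\circ$ and $r=2$. Let $J$ be compact. Suppose that, for some real polynomial $F(t,y)$,*
$$F(t,f(t))=0,\qquad F_y(t,f(t))\ne0,\qquad H_r(t)\succ0\qquad\text{for all }t\in J.$$
*Then $\operatorname{epi}_Kf$ is representable with blocks of size at most $r+1$, and smaller blocks do not suffice.*

*Proof* The implicit function theorem makes $f$ analytic near $J$, and (3) holds strictly for $q\neq0$. In view of Theorems 2.2 and 4.1, we need only construct the representation for $\mathbb S^r_+$ and $\mathcal L_{45^\circ}$.

Call a function *separated* if it is a finite sum of products of a smooth function of $t$ and a smooth function of the other variables. Let $\mathcal A$ be the ring of separated functions of $(t;a,b)\in J^3$ that are symmetric in $a,b$. Note that $R_f\in\mathcal A$. For $g$ in the ring $\mathcal R=\mathbb R[t,f(t)]$, put
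$$\Delta_g=(g(t)-g(a))(g(t)-g(b)),\qquad\bar g=\tfrac12(g(a)+g(b)).$$
Write $\iota(t)=t$. Let $\mathcal I$ be the ideal of $\mathcal A$ generated by all $\Delta_g$. It contains $\Delta_{g,h}:=\frac14(\Delta_{g+h}-\Delta_{g-h})$.

*Step 1. We show that $R_f\in\mathcal I$.* We have
$$R_{gh}=\bar gR_h+\bar hR_g+\Delta_{g,h},$$
because both sides equal $g(t)h(t)$ minus an affine function of $t$ and vanish at $t=a,b$. Since $R_1=R_\iota=0$, applying this rule to the monomials of $F(t,f(t))=0$ gives $\pi(a,b)R_f\in\mathcal I$. Here $\pi$ is smooth and symmetric, and $\pi(a,a)=F_y(a,f(a))\neq0$. The identities
$$(t-\bar\iota)R_f=\Delta_{\iota,f}-f[a,b]\Delta_\iota,\qquad\tfrac14(a-b)^2=(t-\bar\iota)^2-\Delta_\iota$$
give $(a-b)^2R_f\in\mathcal I$. The function $\pi^2+(a-b)^2$ is a unit of $\mathcal A$. Consequently,
$$R_f=\sum_{l\ge1}\Theta_l\Delta_{g_l}$$
for finitely many $\Theta_l\in\mathcal A$ and $g_l\in\mathcal R$.

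*Step 2. We make the coefficients positive.* Let $\Phi(t;a,b)$ be smooth and symmetric in $a,b$, and let $\mathbf a=(a_1,\dots,a_r)$. Let $\Phi^\flat_{ij}(t;\mathbf a)$ be its divided difference over $a_1,\dots,a_i$ in $a$ and over $a_1,\dots,a_j$ in $b$. Newton's formula gives

$$\bigl(\Phi(t;a_i,a_j)\bigr)_{i,j}=\mathsf N\,\Phi^\flat\,\mathsf N^T,\qquad\mathsf N_{ik}=\prod_{l<k}(a_i-a_l).\tag{15}$$

Call $\Phi$ *definite* if $\Phi^\flat\succ0$ on $J^{r+1}$. This is an open condition in the $C^{2r}$ norm. The function $\psi=\sum_{k=0}^{r-1}a^kb^k$ is definite. So is $\Phi=f[a,b,t]$: the contour integral used for (4) gives, for $\xi\neq0$,
$$\xi^T\Phi^\flat\xi=(fq^2)[a_1,a_1,\dots,a_r,a_r,t]>0,\qquad q(z)=\sum_i\xi_i\prod_{l>i}(z-a_l).$$

Expanding $F(t,f(t))-F(a,f(a))=0$ gives a separated function $\kappa_1(t,a)$ such that $\kappa_1f[a,t]$ is separated and $\kappa_1(a,a)=F_y(a,f(a))$. Thus $\kappa_0=\kappa_1^2+(t-a)^2$ is positive, and $\kappa_0\,g[a,t]$ is separated for every $g\in\mathcal R$. Multiply $\kappa_0$ by a polynomial approximation of $1/\kappa_0$. We obtain a separated $\kappa$ with the same property, arbitrarily close to $1$ in $C^{2r}$.

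Put $\hat\kappa=\kappa(t,a)\kappa(t,b)$, so that $\hat\kappa\Delta_g\in\mathcal A\Delta_\iota$. For $\eta>0$ and $l\ge1$, define
$$\Phi_l=\eta\psi\hat\kappa+(1-\hat\kappa)\Theta_l.$$
Since $\Theta_l-\Phi_l\in\hat\kappa\mathcal A$, there is a $\Phi_0\in\mathcal A$ such that, with $g_0=\iota$,

$$R_f=\sum_{l\ge0}\Phi_l\Delta_{g_l}.\tag{16}$$

Division by $\Delta_\iota$ shows that $\Phi_0=f[a,b,t]-\sum_{l\ge1}\Phi_l\,g_l[a,t]\,g_l[b,t]$. Choosing first $\eta$ small and then $\kappa$ close to $1$ makes every $\Phi_l$ definite.

A definite $\Phi\in\mathcal A$ has the form $\Phi^\flat=\sum_j\phi_j(t)C_j(\mathbf a)$. The vectors $c$ with $\sum c_jC_j(\mathbf a)\succ0$ for all $\mathbf a\in J^r$ form an open convex set containing the compact curve $\phi(J)$. So this curve lies in the interior of a polytope with vertices in that set. Write $\phi(t)$ as a convex combination of the vertices, with weights bounded away from zero. Using (15) and (16), and reindexing, we obtain a finite sum

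$$R_f(t;a_i,a_j)=\sum_l\chi_l(t)\,\Delta_{g_l}(t;a_i,a_j)\,B_l(\mathbf a)_{ij},\tag{17}$$

where $B_l(\mathbf a)\succeq0$ and each $\chi_l$ lies between two positive constants.

*Step 3. We factor the supporting inequalities.* The proof of Theorem 2.1 shows that the inequalities $\ell_{a,v}\ge0$ define $\operatorname{epi}_Kf$ within $S\times V$. Put $w_l=B_l(\mathbf a)\bullet v\in K$ and $z_l=g_l^K(x)-g_l^K(a)$. Substituting (17) in (7) and (6) gives

$$\ell_{a,v}(x,y)=\langle v,y-f^K(x)\rangle+\sum_l\bigl\langle\chi_l^K(x),\,U_{z_l}w_l\bigr\rangle.\tag{18}$$

For matrices this follows from $d_k\,g_l^K(x)=g_l(\lambda_k)d_k$. It then holds for $\mathcal L_{45^\circ}$ too, since its algebra is a unital Jordan algebra of real symmetric matrices with proportional trace form.

Both $S$ and $K$ are representable with blocks of size at most $r$. By Lemma 3.3(a), the first term of (18) has type $(m,r)$ for some $m$. The elements $\chi_l^K(x)$ stay in a compact subset of $\operatorname{int}K$. They are therefore nonnegative combinations of finitely many fixed primitive idempotents $c$, with coefficients depending only on $x$. It remains to factor $\langle c,U_zw\rangle$, where $z=g^K(x)-g^K(a)$ and $w\in K$ depends only on $(a,v)$.

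If $K=\mathbb S^r_+$ and $c=\xi\xi^T$, this expression is $(z\xi)^Tw(z\xi)$. It is a nonnegative quadratic polynomial in $g^K(x)\xi\in\mathbb R^r$, with coefficients depending on $(a,v)$. Hence it has type $(1,r+1)$.

If $K=\mathcal L_{45^\circ}$, use Peirce coordinates $(z_{11},z_{12},z_{22})$ for the frame $(c,e-c)$, with $z_{12}\in\mathbb R^{n-2}$. Then
$$\langle c,U_zw\rangle=w_{11}z_{11}^2+2z_{11}\langle w_{12},z_{12}\rangle+w_{22}\|z_{12}\|^2,\qquad w_{11}w_{22}\ge\|w_{12}\|^2.$$
Completing squares writes this as a sum of $n-2$ nonnegative quadratic forms, each in $z_{11}$ and one coordinate of $z_{12}$. Each of them has type $(1,3)$.

Lemma 3.3(b) now gives the representation. □

Theorem 4.2 applies to the example in Remark (iii) of Section 3. It also applies to $t^p$, for rational $p\in(-1,0)\cup(1,2)$, on compact subintervals of $(0,\infty)$. For these powers, (14) is congruent to a moment matrix of a positive measure with infinite support, and so is positive definite. Blocks of size $r+1$ therefore suffice there, whereas the constructions in [11, 12] use blocks of size $2r$.

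Two quantitative questions remain open. We have not determined the least block size when $J$ is noncompact or the nondegeneracy conditions of Theorem 4.2 fail. Also, the constant $c(f)$ in Theorem 3.2 comes from a covering argument, and an effective bound on it would be useful for solving cone-convex programs by interior point methods.
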